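# Accelerometer Placement for Second-Order Multi-vehicle Systems in Bearing-Persistently Exciting Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which vehicles of a moving formation must know their own acceleration for the whole formation to be localized from bearings. The sensing graph is fixed and connected, all measurements share a common frame, and one equipped vehicle knows its position. The accelerations of the unequipped vehicles are unknown. In every dimension $d\ge2$, we give a counting condition, checkable in polynomial time, that holds if and only if some motion makes the positions uniformly observable. When it holds, a small generic oscillation at a single frequency suffices, and a centralized Riccati observer recovers all positions exponentially. With such a motion, any $k$ anchors that localize a generic static formation can be replaced by one anchor and at most $2k-2$ further accelerometers. Minimizing the number of accelerometers is NP-hard in every fixed dimension $d\ge2$. For a planar formation that keeps its shape and turns persistently, however, the minimum is the nullity of the bearing Laplacian minus one.

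## I. INTRODUCTION

Vehicle teams that work without satellite positioning often combine cameras with inertial sensors. Reliable acceleration data may be available for only part of the team. Some vehicles carry cheaper hardware, some suffer faults, and some are merely observed by the others.

The theory of bearing-based localization covers two extremes. In the first, no motion information is used, and several anchors know their positions. Zhao and Zelazo [1] characterized this case by the invertibility of a block of the bearing Laplacian. In the plane, a smallest anchor set for generic positions can be found in polynomial time [2], [3].

At the other extreme, every agent knows its own motion, and suitable motion allows connectivity to replace rigidity [4], [5]. The relevant notion is the *bearing persistently exciting* (BPE) formation of [5]. Tang, Fidan, Johansson, Mårtensson and Hamel [6] showed that a BPE formation of double integrators can be localized with one anchor, using the accelerations of all agents. Later work prescribes the convergence rate of BPE formation controllers [7], or lets some robots of an angle-rigid network take no bearings [8]. These designs still use a known input for every agent.

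This paper asks which of those inputs are needed. We are not aware of an earlier characterization. We extend the BPE property to formations in which only a set $\mathcal A$ of agents know their acceleration, show that it is equivalent to uniform observability, and give an observer (Theorem 1). The main result characterizes, for every connected graph and every $d\ge2$, the sets $\mathcal A$ for which some motion has this property (Theorem 2). It also shows that one generic sinusoid succeeds whenever any motion does. We then bound the least size of $\mathcal A$ (Theorem 3), prove that computing it is NP-hard (Theorem 4), and solve the placement problem for turning planar formations of constant shape (Theorem 5).

Section II collects the background and Section III states the problem. Section IV treats observability and the graph condition, and Section V treats optimal placement. Examples and conclusions follow in Sections VI and VII. Two geometric lemmas are proved in the Appendix.

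## II. PRELIMINARIES

For a unit vector $y\in\mathbb R^d$, let $\pi_y=I-yy^\top$. For a stacked vector $x\in\mathbb R^{dn}$, write $x_{ij}=x_j-x_i$, and write $x_X$ for its restriction to a set $X$ of agents. A *translation* is a stacked vector whose blocks are all equal. *Generic* means outside a proper algebraic subset.

### A. Persistence of excitation

A positive semidefinite matrix function $\Sigma$ is *persistently exciting* (PE) if, for some $T,\mu>0$, its average over every interval of length $T$ is at least $\mu I$. A direction $y(t)$ is PE if $\pi_{y(t)}$ is.

### B. Graphs and bearing formations

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph on $n\ge2$ vertices, and $d\ge2$. A *configuration* is a vector $p\in\mathbb R^{dn}$ with $p_{ij}\ne0$ on every edge. Its bearings are $g_{ij}=p_{ij}/\|p_{ij}\|$, and its bearing Laplacian is the symmetric matrix defined by
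$$x^\top L_B(p)x=\sum_{ij\in\mathcal E}\|\pi_{g_{ij}}x_{ij}\|^2 .$$
Let $N(p)=\ker L_B(p)$, and let $\kappa$ be the generic, hence smallest, value of $\dim N(p)$. Translations and $p$ lie in $N(p)$, so $\kappa\ge d+1$.

A motion $p(t)$ is BPE if, for some $T$, the averages of $L_B$ over intervals of length $T$ are uniformly positive on the orthogonal complement of the translations [5].

### C. Rigid components

We use Whiteley's theorem on parallel redrawings [9, Sec. 8] in its rank form:
$$dn-\kappa=\min\sum_k\big(d|\mathcal V(\mathcal E_k)|-d-1\big),\tag{1}$$
where the minimum is over partitions of $\mathcal E$ into nonempty sets $\mathcal E_k$.

Take a minimizing partition with the fewest parts, and let $\mathcal C$ be the family of their vertex sets. These are the *rigid components*, that is, the vertex sets of the maximal generically bearing-rigid subgraphs. They can be computed in polynomial time [10]. Put $r_C=d|C|-d-1$, so that a component consisting of one edge has $r_C=d-1$.

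Each $C\in\mathcal C$ induces a connected subgraph, since splitting a disconnected part would lower the sum in (1). Merging parts must raise the sum, so
$$\sum_{C\in\mathcal D}r_C\le d\,\Big|\bigcup\mathcal D\Big|-d-2\qquad(\mathcal D\subseteq\mathcal C,\ |\mathcal D|\ge2).\tag{2}$$

Let $[x]_C$ be the class of $x_C$ modulo translations. It lies in a space $U_C$ of dimension $r_C+1$. For $\mathcal D\subseteq\mathcal C$, define
$$N_{\mathcal D}(p)=\{x:\ [x]_C\in\operatorname{span}[p]_C\ \text{ for all }C\in\mathcal D\}.$$
Each $C$ imposes $r_C$ linear equations, which involve only $x_C$. Hence $\dim N_{\mathcal C}(p)\ge\kappa$, and
$$N_{\mathcal C}(p)\subseteq N(p),\quad\text{with equality if }\dim N(p)=\kappa.\tag{3}$$

## III. PROBLEM FORMULATION

The agents obey $\dot p_i=v_i$, $\dot v_i=u_i$, with continuous inputs $u_i$.

**Assumption 1.** For all $t\ge0$, $p(t)$ is a configuration, and the bearings of all edges are measured in a common frame.

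**Assumption 2.** The acceleration $u_i$ is known in that frame exactly for the agents of a set $\mathcal A$, called *inertial*. One of them, the leader, is labelled $1$ and also measures its position.

The agents in $\mathcal F=\mathcal V\setminus\mathcal A$ are called *passive*. A candidate trajectory with the correct accelerations on $\mathcal A$ differs from the true one by a curve $x$ with $\ddot x_{\mathcal A}=0$. We want the measurement residual to control this difference.

**Definition 1.** The positions are *uniformly observable* if there are $T,c>0$ such that
$$\int_t^{t+T}\big(x^\top L_Bx+\|x_1\|^2\big)\,d\tau\ \ge\ c\int_t^{t+T}\|x\|^2d\tau\tag{4}$$
for all $t\ge0$ and all $C^2$ curves $x$ with $\ddot x_{\mathcal A}=0$. The set $\mathcal A$ is *admissible* if this holds along some motion.

The problem is to 1) estimate the positions when (4) holds, 2) characterize the admissible sets, and 3) find the smallest ones.

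## IV. BEARING-BASED LOCALIZATION WITH PARTIAL ACCELERATION MEASUREMENTS

Partition $L_B$ into blocks according to $(\mathcal A,\mathcal F)$. When $L_{ff}>0$, set
$$\Gamma=-L_{ff}^{-1}L_{fa},\qquad S=L_{aa}+L_{af}\Gamma .$$
Completing the square gives
$$x^\top L_Bx=x_{\mathcal A}^\top Sx_{\mathcal A}+(x_{\mathcal F}-\Gamma x_{\mathcal A})^\top L_{ff}(x_{\mathcal F}-\Gamma x_{\mathcal A}).\tag{5}$$
Thus $0\le S\le L_{aa}$, and restriction to $\mathcal A$ maps $N(p)$ isomorphically onto $\ker S(p)$. In particular, $Sp_{\mathcal A}=0$ and, as in [1], $p_{\mathcal F}=\Gamma p_{\mathcal A}$. Let $\Pi$ be the orthogonal projector of $\mathbb R^{d|\mathcal A|}$ whose kernel is the space of translations.

**Definition 2.** A motion is *$\mathcal A$-BPE* if there are $T,\mu>0$ such that, for all $t\ge0$,
$$L_{ff}(t)\ge\mu I,\qquad \frac1T\int_t^{t+T}S(\tau)\,d\tau\ge\mu\Pi.\tag{6}$$

This property does not depend on which inertial agent is the leader. For $\mathcal A=\mathcal V$, the first condition is void, $S=L_B$, and (6) is the BPE property.

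### A. Observability and state estimation

Let $E_1=\operatorname{diag}(I_d,0,\dots,0)$ and $\Sigma=S+E_1$. The output $y=\Sigma p_{\mathcal A}=E_1p_{\mathcal A}$ is measured. Put $\zeta=(p_{\mathcal A},v_{\mathcal A})$ and
$$A=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix},\qquad J=\begin{bmatrix}I&0\end{bmatrix}.$$
We apply a standard Riccati design with forgetting factor $\gamma>0$ (compare [6], [7]):
$$\begin{aligned}\dot{\hat\zeta}&=A\hat\zeta+Bu_{\mathcal A}+MJ^\top(y-\Sigma\hat p_{\mathcal A}),&\hat p_{\mathcal F}&=\Gamma\hat p_{\mathcal A},\\ \dot M&=AM+MA^\top-MJ^\top\Sigma JM+\gamma M,\qquad&M(0)&>0.\end{aligned}\tag{7}$$

**Theorem 1.** Under Assumptions 1–2, the positions are uniformly observable if and only if the motion is $\mathcal A$-BPE. In that case, from every initial estimate, (7) gives $\|\hat p-p\|+\|\hat v_{\mathcal A}-v_{\mathcal A}\|=O(e^{-\gamma t/2})$.

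*Proof.* Assume (4). Take $x$ to be a constant vector supported on $\mathcal F$, multiplied by a bump function concentrating at one instant. This gives $L_{ff}\ge cI$. Next take $x=(a,\Gamma(\tau)a)$ with $a$ constant and $a_1=0$. Then $\frac1T\int_t^{t+T} a^\top Sa\,d\tau\ge c\,a^\top\Pi a$. Neither side changes when a translation is added to $a$, so (6) follows.

Conversely, assume (6). Then $\Gamma$ is bounded, $\Sigma\le\beta I$ for some $\beta$, and $\Sigma$ is PE with constants $T,\mu'$. Let $z(\tau)=a+\tau b$. For $\tau\in[kT,(k+1)T]$,
$$z^\top\Sigma z\ge\tfrac12z(kT)^\top\Sigma z(kT)-\beta T^2\|b\|^2 .$$
Integrating and summing over $k=0,\dots,h-1$ yields
$$\int_0^{hT}z^\top\Sigma(t+\tau)z\,d\tau\ge\frac{\mu'hT}{2}\Big(\big\|a+\tfrac{h-1}2Tb\big\|^2+\tfrac{h^2-1}{12}T^2\|b\|^2\Big)-\beta hT^3\|b\|^2.\tag{8}$$
For large $h$, the right side is a positive definite form in $(a,b)$ that does not depend on $t$. Together with (5) and the bounds on $L_{ff}$ and $\Gamma$, this proves (4) with window $hT$.

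The matrix $P=M^{-1}$ solves $\dot P=-PA-A^\top P-\gamma P+J^\top\Sigma J$, so
$$P(t)=e^{-\gamma t}e^{-A^\top t}P(0)e^{-At}+\int_0^te^{\gamma(\tau-t)}e^{A^\top(\tau-t)}J^\top\Sigma Je^{A(\tau-t)}d\tau.$$
The first term is uniformly positive definite for $t\le hT$. By (8), the second is uniformly positive definite for $t\ge hT$. The error $\delta=\hat\zeta-\zeta$ satisfies
$$\tfrac{d}{dt}\,\delta^\top P\delta=-\gamma\,\delta^\top P\delta-\delta^\top J^\top\Sigma J\delta .$$
Hence $\delta=O(e^{-\gamma t/2})$. Finally, $\hat p_{\mathcal F}-p_{\mathcal F}=\Gamma J\delta$. ∎

**Remark 1.** If the bearing rates are measured and bounded, then $\hat v_{\mathcal F}=\dot\Gamma\hat p_{\mathcal A}+\Gamma\hat v_{\mathcal A}$ recovers the passive velocities at the same rate.

### B. Characterization of the admissible sets

Define the *surplus* of $Y\subseteq\mathcal V$ by
$$\sigma(Y)=\sum_{C\in\mathcal C,\ C\cap Y\ne\emptyset}r_C\ -\ d|Y|.$$
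It counts the equations of the components meeting $Y$, less the number of coordinates of $Y$. The function $\sigma$ is submodular. A set $Y\subseteq\mathcal F$ *separates* $\mathcal A$ if some two inertial agents are not connected in $\mathcal G-Y$.

**Theorem 2 (Graph condition).** For a nonempty set $\mathcal A\subseteq\mathcal V$, the following are equivalent.

1. $\mathcal A$ is admissible.
2. Every $Y\subseteq\mathcal F$ has $\sigma(Y)\ge0$, and every $Y\subseteq\mathcal F$ that separates $\mathcal A$ has $\sigma(Y)\ge1$.
3. For generic $(q,w)\in\mathbb R^{2dn}$, the motion $p(t)=q+\varepsilon\sin(t)\,w$ is $\mathcal A$-BPE for all sufficiently small $\varepsilon>0$.

Condition 2 can be checked in polynomial time.

Thus one spare scalar equation is enough, however many inertial agents a passive group has to link. We need two lemmas. For $Y\subseteq\mathcal F$, let $K_Y$ be the space of vectors $a\in\mathbb R^{d|\mathcal A|}$ with $a_i=a_j$ whenever $i$ and $j$ are connected in $\mathcal G-Y$.

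**Lemma 1.** Let $p$ be any configuration with $L_{ff}(p)>0$, and let $Y\subseteq\mathcal F$. Then $\sigma(Y)\ge0$. If $\sigma(Y)=0$, then $K_Y\subseteq\ker S(p)$.

*Proof.* The components meeting $Y$ contribute $d|Y|+\sigma(Y)$ of the equations defining $N_{\mathcal C}(p)$. Their coefficient matrix in the unknowns $x_Y$ is injective. Otherwise a kernel vector, extended by zero, would lie in $N(p)$ by (3), contradicting $L_{ff}>0$. Hence $\sigma(Y)\ge0$.

If $\sigma(Y)=0$, that matrix is invertible. Extend $a\in K_Y$ to a vector that is constant on each connected component of $\mathcal G-Y$. Rigid components are connected, so the equations of those disjoint from $Y$ hold. Solve the remaining equations for $x_Y$. This gives $x\in N(p)$ with $x_{\mathcal A}=a$. ∎

If $\sigma\ge0$ on the subsets of $\mathcal F$, submodularity shows that those of surplus zero are closed under union. Let $Y_0$ be the largest one.

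**Lemma 2.** Suppose $\sigma\ge0$ on the subsets of $\mathcal F$. For generic $(q,w)$ and all sufficiently small $\varepsilon>0$, one has $L_{ff}(q+sw)>0$ for $|s|\le\varepsilon$, and
$$\bigcap_{|s|\le\varepsilon}\ker S(q+sw)=K_{Y_0}.\tag{9}$$

*Proof.* Apply Lemma 4 of the Appendix with $\mathcal D=\mathcal C$, $X=\mathcal F$ and $e=0$. Together with (3), it shows that generic $q$ has $\dim N(q)=\kappa$ and $L_{ff}(q)>0$. Both properties persist near $q$. Lemma 1 then gives the inclusion $\supseteq$ in (9).

Now let $X=\mathcal F\setminus Y_0$, and let $\mathcal D$ consist of the components disjoint from $Y_0$. For nonempty $Y\subseteq X$, maximality of $Y_0$ gives
$$\sum_{C\in\mathcal D,\ C\cap Y\neq\emptyset}r_C-d|Y|=\sigma(Y\cup Y_0)-\sigma(Y_0)\ge1 .$$
Lemma 4 with $e=1$ therefore provides an exceptional cone $\mathcal Z\subset\mathbb C^{dn}$ of codimension at least two. A generic projective line misses a projective variety of codimension at least two. Real points are Zariski dense, so for generic real $(q,w)$ the complex projective line $\ell$ spanned by $q$ and $w$ misses the projectivization of $\mathcal Z$. We may also assume that $q_{ij}$ and $w_{ij}$ are linearly independent on every edge.

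Let $a$ belong to the left side of (9). For each $|s|\le\varepsilon$, (3) gives $x(s)\in N_{\mathcal C}(q+sw)$ with $x_{\mathcal A}(s)=a$. With $x_{\mathcal A}=a$ fixed, the equations $[x]_C\wedge[p]_C=0$, $C\in\mathcal D$, take the form
$$R(p)\,x_X=b(p),\tag{10}$$
where $R$ and $b$ are linear in $p$. By the choice of $\ell$, the matrix $R(p)$ is injective at every point of $\ell$.

System (10) is solvable at infinitely many points of $\ell$. The minors of order $d|X|+1$ of $[R\ \ b]$ therefore vanish on all of $\ell$. So (10) has a unique solution at every point of $\ell$, and Cramer's rule shows that it is holomorphic. A holomorphic function on a projective line is constant. Hence $x_X(s)$ does not depend on $s$. This is also trivially true if $X$ is empty.

On each edge $ij$ of $\mathcal G-Y_0$, the vector $x_{ij}$ is now constant and parallel to $q_{ij}+sw_{ij}$ for all $|s|\le\varepsilon$. It must be zero. Thus $a\in K_{Y_0}$. ∎

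*Proof of Theorem 2.* Suppose $\mathcal A$ is admissible. By Theorem 1, some motion is $\mathcal A$-BPE, and Lemma 1 gives $\sigma\ge0$. If a separating set $Y$ had surplus zero, $K_Y$ would contain a non-translation annihilated by $S(t)$ for every $t$. This contradicts (6), so 1 implies 2.

Under condition 2, $Y_0$ does not separate $\mathcal A$, so $K_{Y_0}$ consists of translations. Along the motion in 3, $L_{ff}$ is uniformly positive by Lemma 2 and compactness. The integral of $S$ over a period has kernel (9), so (6) holds. Thus 2 implies 3, and 3 implies 1 by Theorem 1.

To check condition 2, compute $\mathcal C$, then find the minimum and the largest minimizer of $\sigma$ on the subsets of $\mathcal F$ by submodular minimization [11]. The condition holds exactly when the minimum is zero and that minimizer does not separate $\mathcal A$. ∎

## V. OPTIMAL PLACEMENT OF ACCELEROMETERS

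### A. Formations that may change shape

Let $\nu$ be the least size of an admissible set. Call $\mathcal P$ an *anchor set* if known positions on $\mathcal P$ localize a generic static configuration. By [1], this means that $L_{ff}>0$ generically when $\mathcal A=\mathcal P$. By Lemmas 1 and 2, it is equivalent to $\sigma\ge0$ on the subsets of $\mathcal V\setminus\mathcal P$. Let $\alpha$ be the least size of an anchor set.

**Theorem 3.** Every anchor set $\mathcal P$ is contained in an admissible set of size at most $2|\mathcal P|-1$. Moreover,
$$\max\Big\{\alpha,\frac{\kappa+1}d\Big\}\le\nu\le2\alpha-1.\tag{11}$$

*Proof.* Fix $(q,w,\varepsilon)$ for which Lemma 2 holds for all $\mathcal A\supseteq\mathcal P$. Let $\mathcal K(\mathcal A)$ be the space of maps $s\mapsto x(s)\in N(q+sw)$, $|s|\le\varepsilon$, whose restriction $x_{\mathcal A}$ is independent of $s$. It is isomorphic to the space (9), so its dimension is a multiple of $d$. This dimension is at most $d|\mathcal P|$ for $\mathcal A=\mathcal P$, and it is $d$ for $\mathcal A=\mathcal V$.

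If $\dim\mathcal K(\mathcal A)>d$, some $x\in\mathcal K(\mathcal A)$ has a nonconstant block $x_j(s)$. Adding $j$ to $\mathcal A$ lowers the dimension, hence lowers it by at least $d$. Starting from $\mathcal P$, at most $|\mathcal P|-1$ additions bring it to $d$. The resulting set satisfies condition 2 of Theorem 2.

Every admissible set is an anchor set, so $\nu\ge\alpha$. Along an $\mathcal A$-BPE motion, $\dim\ker S\ge\kappa>d$. Thus $|\mathcal A|\ge2$, and (6) forces $S\ne0$ at some time. Hence $d|\mathcal A|\ge\kappa+1$. ∎

Although $\alpha$ is computable in polynomial time in the plane, computing $\nu$ is hard there too.

**Theorem 4.** For every fixed $d\ge2$, deciding whether a given graph has $\nu\le k$ is NP-complete.

*Proof.* Membership in NP follows from Theorem 2. We reduce from the NP-hard problem of finding the least number $\tau$ of given triples that cover a set $\mathcal U$ [12]. We may assume that a cover exists.

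*Construction.* The *terminals* are the elements of $\mathcal U$ and a root $o$. Attach three leaves to each terminal. For each triple $\{j_1,j_2,j_3\}$, add a path $y_1,\dots,y_{3d-3}$ and the four edges
$$y_1o,\qquad y_dj_1,\qquad y_{2d-1}j_2,\qquad y_{3d-3}j_3 .$$
Let $\mathcal W$ be the set of all path vertices. Let $m(Y)$ be the number of edges meeting $Y$, and put $\sigma'(Y)=(d-1)m(Y)-d|Y|$.

Consider a subpath with $l$ vertices that contains $h$ of the two vertices $y_d,y_{2d-1}$. It meets $l+1+h$ edges, so its value of $\sigma'$ is $(d-1)(h+1)-l$. Those two vertices cut the path into runs of $d-1$, $d-2$ and $d-2$ vertices. The value is therefore nonnegative, positive if the subpath avoids $y_1$, and zero for the whole path. On subsets of $\mathcal W$, $\sigma'$ is additive over maximal subpaths, and so is nonnegative.

*The rigid components are single edges.* By (1), it suffices to prove $(d-1)m'\le dn'-d-2$ for every subgraph with $m'\ge2$ edges and $n'$ vertices. For a forest this follows from $n'\ge m'+1$. Otherwise the subgraph contains a cycle, and hence at least two terminals. Let $Y$ be its set of path vertices. Its edges other than leaf edges number at most $m(\mathcal W)-m(\mathcal W\setminus Y)$, and
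$$(d-1)\big(m(\mathcal W)-m(\mathcal W\setminus Y)\big)\le d|\mathcal W|-d|\mathcal W\setminus Y|=d|Y|.$$
Each leaf edge brings its own leaf. Thus $(d-1)m'\le d(n'-2)\le dn'-d-2$. Consequently $\sigma=\sigma'$.

*The optimum.* A leaf has surplus $-1$, so every admissible set contains all leaves. The union of the paths with no inertial vertex has surplus zero, so it cannot separate the leaves. The triples of the other paths must therefore cover $\mathcal U$. Hence $\nu\ge3(|\mathcal U|+1)+\tau$.

Conversely, let $\mathcal A$ consist of all leaves and the vertex $y_1$ of each triple in a minimum cover. If $Y\subseteq\mathcal F$ contains $h$ terminals, their leaf edges give
$$\sigma(Y)\ge\sigma(Y\cap\mathcal W)+(2d-3)h\ge0.$$
If $\sigma(Y)=0$, then $Y$ avoids all terminals and all chosen paths, so it does not separate $\mathcal A$. Thus $\mathcal A$ is admissible, and $\nu=3(|\mathcal U|+1)+\tau$. ∎

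### B. Planar formations of constant shape

Identify $\mathbb R^2$ with $\mathbb C$, and consider motions
$$p_j(t)=b(t)+\rho(t)e^{\mathrm i\theta(t)}q_j,\qquad\rho(t)>0.\tag{12}$$
The configuration $q$ need not be generic. Let $\widehat N=N(q)+\mathrm iN(q)\subseteq\mathbb C^n$.

**Theorem 5.** Let $d=2$, and let the direction $(\cos\theta,\sin\theta)$ be PE. The motion (12) is $\mathcal A$-BPE if and only if no nonzero vector of $\widehat N$ vanishes on $\mathcal A$. Every inclusion-minimal such set has exactly
$$\dim\ker L_B(q)-1$$
elements. One containing any prescribed leader can be found by Gaussian elimination.

*Proof.* The matrix $L_B(p(t))$ is obtained from $L_B(q)$ by a common rotation of all blocks. The first condition in (6) therefore means $L_{ff}(q)>0$. In that case, with $S_0=S(q)$ acting as a real matrix,
$$a^\top S(t)a=\big\|\cos\theta\;S_0^{1/2}a-\sin\theta\;S_0^{1/2}(\mathrm ia)\big\|^2 .$$
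For a planar unit vector $y$, the matrices $yy^\top$ and $\pi_y$ are conjugate by a quarter turn. By the PE hypothesis, the window averages of this expression lie between fixed positive multiples of $a^\top S_0a+(\mathrm ia)^\top S_0(\mathrm ia)$. So (6) is equivalent to the following two conditions:

- (a) Restriction to $\mathcal A$ is injective on $N(q)$.
- (b) If $x,z\in N(q)$ and $z_{\mathcal A}=\mathrm ix_{\mathcal A}$, then $x_{\mathcal A}$ is a translation.

A vector in $N(q)\cap\mathrm iN(q)$ has each edge difference both parallel and orthogonal to that edge. Since $\mathcal G$ is connected, this intersection is the space of translations.

Note that $z_{\mathcal A}=\mathrm ix_{\mathcal A}$ exactly when $x+\mathrm iz$ vanishes on $\mathcal A$. If restriction is injective on $\widehat N$, then (a) holds. In (b) we then get $x=-\mathrm iz$, so $x$ is a translation. Conversely, assume (a) and (b), and let $x+\mathrm iz$ vanish on $\mathcal A$, with $x,z\in N(q)$. By (b), $x_{\mathcal A}$ and $z_{\mathcal A}$ are translations. By (a), so are $x$ and $z$. Hence $x+\mathrm iz=0$.

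The real dimension of $\widehat N$ is $2\dim N(q)-2$, so its complex dimension is $\dim N(q)-1$. The minimal sets are those whose coordinate functionals form a basis of its dual. None of these functionals is zero, because $\widehat N$ contains the translations. Each therefore extends to such a basis. ∎

**Remark 2.** For generic $q$, (11) gives $\kappa-1\le2\nu-2$. Keeping a planar shape constant thus costs less than a factor of two in accelerometers.

## VI. EXAMPLES

The following examples are worked analytically.

**The four-cycle of [6].** In $\mathbb R^3$ this graph is a single rigid component with $r_C=8$, so every pair of agents is admissible. The particular trajectory simulated in [6] lies in a fixed plane and needs exactly three inertial agents. The set $\{1,2,4\}$ works, because $g_{12},g_{14}$ are PE and $g_{23}\perp g_{34}$. No pair works: the in-plane vectors of $N(p)$ form a space of dimension at least four, so $L_{ff}>0$ would put every in-plane $a$ in $\ker S$.

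**Chains.** In a path on $n$ agents, an endpoint has surplus $-1$, and a run of $l$ interior agents has surplus $d-1-l$. Hence
$$\alpha=1+\Big\lceil\frac{n-1}d\Big\rceil,\qquad\nu=1+\Big\lceil\frac{n-1}{d-1}\Big\rceil .$$
For $d=2$ and odd $n$, the upper bound in (11) is attained.

**Rectangular arrays.** Consider a persistently turning planar $k\times l$ array with nearest-neighbor sensing. The space $\widehat N$ consists of sums of a function of the row and a function of the column. Regard each inertial agent as an edge joining its row to its column. By Theorem 5, the motion is $\mathcal A$-BPE exactly when this bipartite graph is connected. So $k+l-1$ of the $kl$ agents need accelerometers. The criterion has the same form as the grid-bracing criterion of Bolker and Crapo [13].

**Trivalent trees.** Let $d=2$, and take a tree with $k\ge3$ leaves and $k-2$ vertices of degree three. A nonempty set $Y$ of internal vertices meets at least $2|Y|+1$ edges. The leaves are therefore admissible. Since $\kappa=2k-1$, they attain the lower bound in (11). At constant shape, all $2k-2$ agents must be inertial, so the bound in Remark 2 is sharp.

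This saving can make the excitation weak. With only the leaves inertial, $S(q+sw)$ has rank one, and equals $f(s)f(s)^\top$ with $f$ analytic near $0$. Modulo translations there are $2k-2$ unknowns, so some non-translation annihilates the first $2k-3$ Taylor coefficients of $f$. For the sinusoid of Theorem 2, the constant in (6) is then $\mu=O(\varepsilon^{4k-6})$.

## VII. CONCLUSION

For a fixed connected graph with common-frame measurements and one inertial leader, a count on rigid components decides whether a given set of accelerometers can make the positions uniformly observable. When it can, one generic sinusoid supplies the excitation. Optimal placement is NP-hard when the shape may change, and reduces to linear algebra for persistently turning planar formations of constant shape. The observer given here is centralized. Distributed implementation, the trade-off between sensor count and noise sensitivity, and constant-shape placement in three dimensions are not settled here.

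## APPENDIX

Here $U_C$ and $N_{\mathcal D}(p)$ are taken over $\mathbb C$. Let $\Omega$ be the set of $p\in\mathbb C^{dn}$ with $[p]_C\neq0$ for all $C\in\mathcal C$. Its complement has codimension at least $d\ge2$. For $\mathcal D\subseteq\mathcal C$, define
$$\Phi_{\mathcal D}:\Omega\to\prod_{C\in\mathcal D}\mathbb P(U_C),\qquad p\mapsto(\operatorname{span}[p]_C)_{C\in\mathcal D}.$$
The target has dimension $\sum_{\mathcal D}r_C$, and the differential at $p$ has kernel $N_{\mathcal D}(p)$.

The proof of Lemma 3 pairs a differentiated constraint with a stress, a device from second-order rigidity [14]. The stratification in Lemma 4 follows the idea of Martin's cellules [15].

**Lemma 3.** The map $\Phi_{\mathcal C}$ is a submersion outside an algebraic set of codimension at least two.

*Proof.* A *stress* of $\mathcal D$ at $p$ is a family $\xi_C\in U_C^*$, $C\in\mathcal D$, such that
$$\xi_C([p]_C)=0\ \text{ for each }C,\qquad\sum_{C\in\mathcal D}\xi_C([z]_C)=0\ \text{ for all }z.$$
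Stresses are the linear dependencies among the equations of $N_{\mathcal D}(p)$. So $\Phi_{\mathcal D}$ fails to be a submersion exactly on the Zariski-closed set $Z_{\mathcal D}\subseteq\Omega$ where a nonzero stress exists.

Suppose $Z_{\mathcal C}$ has an irreducible component $Z$ of codimension at most one. Choose an inclusion-minimal $\mathcal D$ with $Z\subseteq Z_{\mathcal D}$. A single component has no nonzero stress, so $|\mathcal D|\ge2$. Choose a smooth point $p$ of $Z$ at which no proper subfamily of $\mathcal D$ has a nonzero stress, and near which $\dim N_{\mathcal D}$ is constant on $Z$.

Let $k\ge1$ be the dimension of the stress space of $\mathcal D$ at $p$, and fix a nonzero stress $\xi$. By the choice of $p$, every $\xi_C$ is nonzero. The hypergraph $\mathcal D$ is also connected, since a stress restricts to a stress on each connected piece.

For $x\in N_{\mathcal D}(p)$, write $[x]_C=\lambda_C[p]_C$, and let $\Lambda$ be the space of the resulting vectors $\lambda$. On the vertex set $\bigcup\mathcal D$, the solutions $x$ form a space of dimension
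$$d\,\Big|\bigcup\mathcal D\Big|-\sum_{C\in\mathcal D}r_C+k\ \ge\ d+2+k,$$
by (2). By connectedness, only translations have $\lambda=0$. Thus $\dim\Lambda\ge k+2$.

By constancy of dimension, each $x$ extends to a local holomorphic section of $N_{\mathcal D}$ over $Z$. Differentiating in a direction $\dot p\in T_pZ$ gives
$$[\dot x]_C=\dot\lambda_C[p]_C+\lambda_C[\dot p]_C.$$
Apply $\xi_C$ and sum over $C$. It follows that the functional $\phi_\lambda(z)=\sum_C\lambda_C\xi_C([z]_C)$ vanishes on $T_pZ$.

The linear map $\lambda\mapsto\phi_\lambda$ therefore has rank at most one, and its kernel has dimension at least $k+1$. For $\lambda$ in this kernel, $(\lambda_C\xi_C)_C$ is a stress. This assignment is injective because all $\xi_C\ne0$. We obtain $k+1$ independent stresses, a contradiction. ∎

**Lemma 4.** Let $\mathcal D\subseteq\mathcal C$, $X\subseteq\mathcal V$ and $e\in\{0,1\}$. Suppose that
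$$\sum_{C\in\mathcal D,\ C\cap Y\ne\emptyset}r_C\ge d|Y|+e\qquad\text{for all nonempty }Y\subseteq X.\tag{13}$$
Then there is an algebraic cone $\mathcal Z\supseteq\mathbb C^{dn}\setminus\Omega$ of codimension at least $1+e$ such that, for $p\notin\mathcal Z$, no nonzero vector of $N_{\mathcal D}(p)$ is supported on $X$.

*Proof.* Classify the nonzero vectors $x$ supported on $X$ by their *type* $\mathcal D'=\{C\in\mathcal D:[x]_C\neq0\}$. Fix a type that occurs. Let $Y_1,\dots,Y_h$ be those connected components of the hypergraph $(\mathcal V,\mathcal D\setminus\mathcal D')$ that lie in $X$, and let $Y$ be their union. A vector of this type is constant on each $Y_j$ and zero elsewhere. So $h\ge1$, and these vectors, up to scaling, form a variety of dimension at most $dh-1$.

A member of $\mathcal D\setminus\mathcal D'$ that meets $Y$ lies inside some $Y_j$. By (2) and the definition of $r_C$, the members inside $Y_j$ have $\sum r_C\le d(|Y_j|-1)$. Subtracting from (13) gives
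$$\sum_{C\in\mathcal D'}r_C\ge dh+e .$$

If a vector $x$ of this type lies in $N_{\mathcal D}(p)$, then $\Phi_{\mathcal D'}(p)=(\operatorname{span}[x]_C)_{C\in\mathcal D'}$. Thus $\Phi_{\mathcal D'}(p)$ belongs to a fixed subvariety of dimension at most $dh-1$, and hence of codimension at least $1+e$. By Lemma 3, $\Phi_{\mathcal D'}$ is a submersion outside a set of codimension at least two. The preimage of that subvariety therefore has codimension at least $1+e$. It is also invariant under scaling of $p$. Take $\mathcal Z$ to be the union of $\mathbb C^{dn}\setminus\Omega$ and the closures of these preimages over the finitely many types. ∎
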